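# Communication-Free Generation Control of Microgrids in Time Nearly Linear in the Thévenin Reactance of a Sparse Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast microgrids can coordinate when each can only set its own injection and read its own voltage angle. The model is DC power flow with synchronous rounds, exactly known lines and inverse-polynomially small measurement noise. The grid has $N$ buses and any topology with bounded degrees and comparable susceptances, and every bus is within bounded distance of a microgrid or the slack bus. Let $R$ be the largest Thévenin reactance at a microgrid. We prove that all neighboring microgrids can exchange short messages through the grid in $O(R\,\mathrm{polylog}\,N)$ rounds in total. An interior Nash equilibrium of the generation game of Chen and Zhu can therefore be reached in that time. This is polylogarithmic on square meshes, balanced trees and expanders, where the known guarantee for accelerated local control is of order $\sqrt N$ or worse. We also treat binding capacity limits under a margin condition. Conversely, on every radial grid in this class with a microgrid at each bus, every protocol needs $\Omega(R)$ rounds.

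## I. Introduction

A grid with many microgrids needs coordination, and a communication network that provides it is expensive and can fail. Chen and Zhu [1] modeled renewable generation as a non-cooperative game. They observed that a phasor measurement unit (PMU) at a microgrid's own bus supplies all the information needed for a best response. This raises a basic question: to what extent can PMUs replace the communication network?

The convergence condition in [1] is $(n-1)\max_{i\ne j}s_{ij}/s_{ii}<1$, where $n$ is the number of microgrids and $S=[s_{ij}]$ maps injections to angles. It fails on large grids with adjacent microgrids. Other local rules converge on every grid, but their guarantees depend on the condition number of $S$.

The difficulty is that an interior equilibrium is obtained by multiplying a vector by the Laplacian $L=S^{-1}$. With a microgrid at every bus, one exchange between neighbors does this. The physical grid instead multiplies by $S$, so every injection disturbs distant angles almost as much as nearby ones.

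We show that this interference can be cancelled by local feedback, whatever the topology. The remaining cost is governed by $R=\max_i s_{ii}$. Under the assumptions of Section II, and with precision polynomial in $N$, the contributions are as follows.

1. PMU readings emulate one exchange of $O(\log N)$-bit messages between all neighboring microgrids in $O(R\log^3N)$ rounds (Theorem 1).
2. Every interior Nash equilibrium is reached in $O(R\log^4N)$ rounds, or $O(R\log^3N)$ if every bus has a microgrid (Theorem 2). Theorem 3 allows binding limits when each saturated microgrid is near one with spare capacity.
3. On every radial grid with a microgrid at each bus, all protocols need $\Omega(R)$ rounds, including nonlinear, time-varying and randomized ones (Theorem 4). The bounds in items 1 and 2 are thus optimal there up to logarithmic factors.

### A. Related Work

Local Volt/VAR control has the same linear structure as the generation game [2], [3]. The best general guarantee we know for local rules is that of the accelerated scheme of Kekatos, Zhang, Giannakis and Baldick [4], which needs $O(\sqrt{\mathrm{cond}(S)}\log(1/\epsilon))$ rounds for accuracy $\epsilon$. Zhang, Domínguez-García and Tse [5] showed that feeder depth limits one particular local algorithm. Bolognani et al. [6] exploit the sparsity of $L$ using explicit communication between neighbors. Nekouei et al. [7] prove information-theoretic lower bounds for games played over noisy channels, in a different model.

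Signaling through the grid is known as power talk. The dispatch protocol of Angjelichinoski, Stefanović and Popovski [8] shares the channel by time division, so the number of slots grows with the number of distinct generation costs. Our protocol lets many links transmit at once.

Several ideas are borrowed. Identity (5) is the discrete form of the classical Liouville, or ground-state, transform [9]. Cancelling interference with amplify-and-forward relays is known in wireless networks [10]. The propagation step in our lower bound resembles the observability rule of power domination [11]. To our knowledge, the stable filter (4), the use of (6) as a relay scheme, and the resulting bounds are new.

### B. Organization of the Paper

Section II formulates the problem. Section III turns the grid into a communication channel. Section IV gives the update schemes and the lower bound. Section V discusses implementation, Section VI gives examples, and Section VII concludes. Longer proofs are in the appendices.

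### C. Notations and Conventions

The Euclidean and spectral norms are written $\|\cdot\|$, and $D_x=\mathrm{diag}(x)$. Vectors indexed by microgrids are extended by zero at the slack bus unless stated otherwise. The bracket $[\cdot]$ denotes projection onto the capacity limits. Constants, including those in $O(\cdot)$, depend only on the parameters $\Delta,h$ below and on quantities described as fixed.

## II. Problem Formulation

### A. Power Flow Preliminaries

The grid is connected and has buses $0,\dots,N$, where $N\ge2$ and $0$ is the slack bus. Buses $1,\dots,n$ host microgrids. These and the slack bus are called *terminals*. The other buses are *passive* and have constant injections. We assume:

- **(A1)** Every line has susceptance at least $1$. At every non-slack bus the line susceptances sum to at most $\Delta$.
- **(A2)** Every bus is within $h$ lines of a terminal.

Thus $h=0$ means that every non-slack bus has a microgrid.

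Let $P^0,\theta^0\in\mathbb R^n$ be the initial net injections and angles of the microgrids. DC power flow gives
$$\theta=\theta^0+S(P-P^0),\tag{1}$$
where $S$ is the microgrid block of the inverse reduced Laplacian. The matrix $L=S^{-1}$ is the Kron reduction [12]:
$$(Lx)_i=\sum_{j=0}^n b_{ij}(x_i-x_j),\qquad b_{ij}=b_{ji}\ge0,\quad b_{ii}=0 .$$
The entry $s_{ii}$ is the Thévenin reactance at bus $i$, that is, its effective reactance to the slack bus. Put $R=\max_i s_{ii}$.

We use standard facts about electrical networks [13]. Effective reactances between terminals are preserved by Kron reduction and do not increase when susceptances increase. By (A1) they are at most the number of lines $\mathrm{dist}(i,j)$ on a shortest path. Also $0\le s_{ij}\le s_{ii}\le N$, so $\|S\|\le N^2$.

Let $\beta=\Delta^{-2h}$. A pair of terminals with $b_{ij}\ge\beta$ is a *strong link*, and its ends are *neighbors*. Let $L_{\mathcal H}$ be the matrix defined like $L$ but keeping only strong links. For $h=0$ the strong links are the lines, and $L_{\mathcal H}=L$.

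**Lemma 1.** There are constants $C_0,\kappa$ such that:

(a) $\sum_j b_{ij}\le\Delta$ and $\sum_j b_{ij}\,\mathrm{dist}(i,j)^2\le C_0$ for every microgrid $i$;

(b) $L_{\mathcal H}\preceq L\preceq\kappa L_{\mathcal H}$.

*Proof.* See Appendix A. ∎

In particular $\|L\|\le2\Delta$ and $R\ge1/\Delta$.

### B. Game-Theoretic Framework

In the game of [1], microgrid $i$ chooses $P_i\in[\underline P_i,\overline P_i]$. Up to a constant, its cost is
$$U_i=(\psi_i-\zeta)P_i+\tfrac12\eta_i^2\theta_i^2,$$
where $\psi_i$ is its generation cost, $\zeta$ is the price and $\eta_i>0$ is a weight. Define the *target angle* $\gamma_i=(\zeta-\psi_i)/(\eta_i^2s_{ii})$. Then $\partial U_i/\partial P_i=\eta_i^2s_{ii}(\theta_i-\gamma_i)$, so a Nash equilibrium is characterized by
$$P^*=[P^*-\Delta(\theta^*-\gamma)].\tag{2}$$
This is the optimality condition of a strictly convex quadratic on a box, so the equilibrium exists and is unique. We call it *interior* if no limit binds, meaning that $\theta^*=\gamma$. In that case
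$$P^*=P^0+L(\gamma-\theta^0).\tag{3}$$

### C. PMU-Only Protocols

**Definition 1.** In each round of a *PMU-only protocol*, every microgrid sets a feasible injection and then reads its own angle with an error of magnitude at most $\sigma$. Its injection may depend on the grid model, the round number, its own data $(\gamma_i,\underline P_i,\overline P_i,P_i^0)$, its earlier readings and its private coins.

The upper bounds hold for adversarial errors. One known parameter $M\ge N$ measures precision:

- **(A3)** $|\gamma_i|,|\theta_i^0|,|\underline P_i|,|\overline P_i|\le M$, and $P_i^0$ is at least $1/M$ from both limits.

A protocol *solves the game in $T$ rounds* if every injection and angle in round $T$ is within $1/M$ of its equilibrium value.

Our protocols spend one round reading $\theta^0$ and subtract that reading from later ones. An injection $P^0+p$ then returns $y=Sp+\nu$ with $\|\nu\|_\infty\le2\sigma$. Each microgrid clips $p_i$ to $[-1/M,1/M]$ until the last round. The clipping is never active unless a message has been decoded incorrectly.

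## III. Analysis of the Grid as a Communication Channel

### A. Virtual Susceptances

We first show that local feedback can make the grid behave as if its susceptances had been changed.

Let $W=\lceil8\Delta/\beta\rceil$ and let $K$ be a set of microgrids. Put $w_i=W$ on $K$ and $w_i=1$ on all other terminals, including the slack bus. The *virtual grid* has susceptances $\tilde b_{ij}=w_iw_jb_{ij}$, Laplacian $\tilde L$ and inverse $\tilde S$. Since $\tilde b\ge b$, we have $\tilde S\preceq S$ and $\tilde s_{ii}\le R$.

Let $\chi_i=1$ on $K$ and $\chi_i=-1$ elsewhere. Let $\hat b_i$ be the sum of $b_{ij}$ over terminals $j$ with $\chi_j\ne\chi_i$, and put $\lambda=(W-1)/(W+1)$. Given a private number $x_i$, microgrid $i$ starts from $f_i(0)=0$ and runs
$$p_i(t)=x_i/w_i+f_i(t),\qquad f_i(t+1)=\lambda\chi_i\big(2\hat b_i\,y_i(t)-f_i(t)\big).\tag{4}$$

**Lemma 2.** Let $\bar\nu=\max_{\tau\le t}\|\nu(\tau)\|$. Under (4),
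$$\|D_w^{-1}y(t)-\tilde Sx\|=O(N^2)\big((1+1/W)^{-t}\|x\|+\bar\nu\big),$$
and $\|p(t)\|=O(N^2)(\|x\|+\bar\nu)$.

*Proof.* See Appendix B. ∎

The rate does not depend on the size or topology of the grid. The proof rests on the following identity. For any nonzero complex numbers $w_0,\dots,w_n$, the Laplacian $L_w$ with weights $w_iw_jb_{ij}$ satisfies
$$L_w=D_w(L-V)D_w,\qquad V=\mathrm{diag}\Big(\frac1{w_i}\sum_{j=0}^n b_{ij}(w_i-w_j)\Big).\tag{5}$$
Indeed, the $i$th entry of $D_wLD_wx-L_wx$ is $w_ix_i\sum_jb_{ij}(w_i-w_j)$.

### B. Relaying

For $\phi\in\mathbb R^n$ define
$$A_\phi=\tilde SD_\phi+D_\phi\tilde S-\tilde SD_{\tilde L\phi}\tilde S.\tag{6}$$
Two applications of $\tilde S$ and local arithmetic compute $A_\phi x$:
$$u=\tilde Sx,\qquad A_\phi x=\tilde S\big(D_\phi x-D_{\tilde L\phi}u\big)+D_\phi u.\tag{7}$$
Expanding gives
$$\big((D_\phi\tilde L+\tilde LD_\phi-D_{\tilde L\phi})x\big)_i=\sum_j\tilde b_{ij}(\phi_i+\phi_j)(x_i-x_j).$$
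Let $g_i$ be the $i$th column of $\tilde S$. Multiplying the last matrix by $\tilde S$ on both sides gives
$$(A_\phi)_{ij}=\sum_{p=1}^n\phi_p\sum_{q=0}^n\tilde b_{pq}\big(g_i(p)-g_i(q)\big)\big(g_j(p)-g_j(q)\big).\tag{8}$$

**Remark 1.** The entries of $A_\phi$ involve only angle differences across links. The large common part of the angles has cancelled. What remains is controlled by the energy of $g_i$, which is $g_i^\top\tilde Lg_i=\tilde s_{ii}\le R$.

### C. Signal Strength and Scheduling

Write $k=(a_k,a_k')$ for a strong link between two microgrids, directed from transmitter $a_k$ to receiver $a_k'$. Define the positive semidefinite form
$$\langle f,g\rangle_k=\sum_{p\in\{a_k,a_k'\}}\ \sum_{q=0}^n\tilde b_{pq}\big(f(p)-f(q)\big)\big(g(p)-g(q)\big),\qquad |g|_k^2=\langle g,g\rangle_k.$$
By (8), setting $\phi=1$ at both ends of $k$ contributes the gain $\langle g_{a_k},g_{a_k'}\rangle_k$ to link $k$. In the physical grid this gain can vanish by symmetry. The virtual grid is used to prevent that. Put $\alpha=1/(\beta W^2)$.

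**Lemma 3.** The directed strong links between microgrids can be split into at most $W^2$ *classes* with the following properties. Links in a class have no common endpoint. If $K$ is the set of endpoints of a class, then $\langle g_{a_k},g_{a_k'}\rangle_k\ge\alpha$ for every $k$ in that class.

*Proof.* See Appendix C. ∎

**Lemma 4.** Each class can be split into $O(R\log N)$ *groups*. Each group $\mathcal G$ has a vector $\phi\in\{0,\pm1\}^n$ and numbers $t_k$ with $|t_k|\ge\alpha$ such that, for every $k\in\mathcal G$,
$$\big((A_\phi)_{a_k'a_k}-t_k\big)^2+\sum_{l\in\mathcal G\setminus\{k\}}(A_\phi)_{a_k'a_l}^2\le\frac{\alpha^2}{400}.\tag{9}$$

*Proof.* See Appendix D. ∎

Classes and groups depend only on the grid and are computed offline.

**Algorithm 1: Message exchange through the grid**

Each transmitter encodes its message as a word over $\{\pm1\}$. For every class, group $(\mathcal G,\phi)$ and code position, do the following.

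1. Each transmitter $a_k$, $k\in\mathcal G$, draws a fresh fair sign $\varsigma_k$. Let $m_k$ be its current code symbol.
2. Make two passes, the first with $x_{a_k}=\varepsilon\varsigma_k$ and the second with $x_{a_k}=\varepsilon\varsigma_km_k$. Here $\varepsilon$ is a small amplitude, and all other entries of $x$ are zero. In each pass, all microgrids evaluate (7) using two runs of (4).
3. Receiver $a_k'$ records the product of the signs of its two outputs.

Each receiver then decodes to the nearest code word.

**Theorem 1.** Assume (A1)–(A3) and fix $c\ge1$. There is a constant $C$ such that, if $\sigma\le M^{-C}$, Algorithm 1 delivers a $B$-bit message from every microgrid to every neighboring microgrid in
$$O\big(R\,(B+\log M)\log^2M\big)$$
rounds. It fails with probability at most $M^{-c}$ and moves no injection by more than $1/M$.

*Proof.* See Appendix E. ∎

**Remark 2.** Any distributed algorithm that exchanges $O(\log M)$-bit messages between neighbors for polynomially many iterations can therefore run without a communication network. The slowdown is $O(R\log^3M)$.

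## IV. Update Schemes for the Generation Game

### A. Interior Equilibria

**Proposition 1.** Assume (A1)–(A3) and fix $c\ge1$. Suppose that microgrid $i$ holds $x_i$, with $|x_i|\le M^c$. There is a constant $C$ such that, if $\sigma\le M^{-C}$, every microgrid can learn $(Lx)_i$ to within $M^{-c}$ in $O(R\log^4M)$ rounds, with failure probability at most $M^{-c}$. If $h=0$, then $O(R\log^3M)$ rounds suffice.

*Proof.* If $h=0$, one exchange of the $x_i$, rounded to $O(\log M)$ bits, is enough. In general, start from $p^{(0)}=0$ and iterate
$$p^{(t+1)}=p^{(t)}+L_{\mathcal H}\big(x-Sp^{(t)}\big).$$
The error $p^{(t)}-Lx$ is multiplied by $I-L_{\mathcal H}S$. This matrix is self-adjoint for the inner product $u^\top Sv$, and by Lemma 1(b) its spectrum lies in $[0,1-1/\kappa]$. The associated norm is within a factor $O(N)$ of the Euclidean norm. Hence $O(\log M)$ iterations suffice, the iterates are bounded by $M^{O(1)}$, and errors in the individual steps are amplified by at most $M^{O(1)}$.

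Each iteration needs $Sp^{(t)}$, which is measured in one round by injecting $p^{(t)}$ scaled down by a power of $M$. It also needs one exchange of the residuals, rounded to $O(\log M)$ bits. Taking $C$ and the message length large enough gives the stated accuracy. Theorem 1 and a union bound complete the proof. ∎

**Theorem 2.** Assume (A1)–(A3) and that the equilibrium is interior. There is a constant $C$ such that, if $\sigma\le M^{-C}$, a PMU-only protocol solves the game with probability at least $1-1/M$ in $O(R\log^4M)$ rounds. If $h=0$, then $O(R\log^3M)$ rounds suffice.

*Proof.* Apply Proposition 1 with $c=4$ to $\gamma$ minus the reading of $\theta^0$. Add the result to $P^0$ and project onto the limits. By (3), each injection is within $M^{-4}+2\Delta\sigma\le M^{-3}$ of equilibrium. Each angle is then within $N^2M^{-3}\le1/M$. ∎

### B. Equilibria with Binding Limits

For general equilibria we iterate on $v=\theta-\gamma$, starting from $v^{(0)}=0$:
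$$z^{(t)}=P^0+L\big(\gamma-\theta^0+v^{(t)}\big)-\Delta v^{(t)},\qquad v^{(t+1)}=\frac{[z^{(t)}]-z^{(t)}}{\Delta}.\tag{10}$$
Each step uses Proposition 1 once. The final injection is $[z^{(t)}]$. Call a microgrid *$\mu$-free* if $P_i^*$ is at least $\mu$ from both of its limits.

**Theorem 3.** Assume (A1)–(A3) and fix an integer $r\ge0$. Let $\mu\ge1/M$ and $\Xi\ge\|\theta^*-\gamma\|_\infty$ be known. Suppose that every microgrid is within $r$ strong links of a $\mu$-free microgrid or of the slack bus. There is a constant $C$ such that, if $\sigma\le M^{-C}$, scheme (10) solves the game with probability at least $1-1/M$ in
$$O\big(R\,(\Xi/\mu+\log M)\log^4M\big)$$
rounds.

*Proof.* See Appendix F. ∎

### C. Optimality of the Convergence Rate

**Theorem 4.** Consider any radial grid satisfying (A1) with $h=0$. Let $M\ge\max\{N,(40\Delta)^2\}$, let all limits be $[-1,1]$, and let $P^0=\theta^0=0$. Let the reading errors be independent and uniform on $[-\sigma,\sigma]$, where $\sigma=M^{-C}$ and $C\ge1$.

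Suppose that a PMU-only protocol solves the game in $T$ rounds with probability at least $2/3$ for every $\gamma$ with $\|\gamma\|_\infty\le1/(4\Delta)$. The protocol may also use common randomness. Then
$$T\ge\frac{R}{4C+24}.$$

*Proof.* See Appendix G. ∎

**Remark 3.** These equilibria are interior, since $\|L\gamma\|_\infty\le1/2$. On these grids the optimal number of rounds therefore lies between $\Omega(R)$ and $O(R\log^3M)$. One exchange of messages solves the game, so the factor $R$ in Theorem 1 is also necessary there, up to logarithms.

## V. Resiliency and Implementation

A load change or generator breakdown between runs changes only $\theta^0$, and the same protocol can be run again. A line outage or the loss of a microgrid changes $L$. The theorems apply to the new grid if it satisfies the assumptions, but the gains and the schedule must be recomputed and distributed. The sampling argument in Appendix D finds a schedule in expected polynomial time.

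These results concern round complexity and are not a field-ready design. The constants are large. Unlike the algorithm of [1], our protocols need a common clock, high precision and constant loads during a run. They also require cooperation, since the probing signals are not best responses.

## VI. Case Studies

We evaluate the bounds analytically for interior equilibria, with $h=0$ and $M=N^{O(1)}$. The values of $R$ for meshes and expanders are standard [14].

| Grid | $R$ | Sufficient rounds | Necessary rounds |
|---|---|---|---|
| Line feeder | $\Theta(N)$ | $O(N\log^3N)$ | $\Omega(N)$ |
| Balanced binary tree | $\Theta(\log N)$ | $O(\log^4N)$ | $\Omega(\log N)$ |
| Square mesh | $O(\log N)$ | $O(\log^4N)$ | not determined |
| Cubic mesh or expander | $O(1)$ | $O(\log^3N)$ | not determined |

In these examples the slack bus has total susceptance at most $\Delta$. Then $\mathbf 1^\top L\mathbf 1\le\Delta$ and $\|L\|\ge1$, so $\mathrm{cond}(S)\ge N/\Delta$. The guarantee of [4] is therefore of order $\sqrt N$ or worse in every row.

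For $h=0$ our bound is also never worse than that guarantee by more than logarithmic factors. To see this, let $f$ be a column of $S$ whose diagonal entry is $R$. No line carries more than the injected unit of power, so $f$ changes by at most $1$ across a line. Along a path to the slack bus, at least $R/2$ buses therefore have $f\ge R/2$. Since $f^\top Lf=R$, we get $\mathrm{cond}(S)\ge\|S\|\ge R^2/8$. The scheme of [4] does have the advantages of allowing arbitrary saturation and needing much less knowledge of the grid.

## VII. Conclusion

On sparse DC grids with known lines, precise PMUs and a microgrid near every bus, local measurements can replace communication between neighbors. The slowdown is the largest Thévenin reactance times a polylogarithmic factor. This is optimal up to logarithms on radial grids with a microgrid at each bus. We have not shown that $R$ rounds are necessary on meshed grids. Large saturated regions, uncertain line parameters and AC power flow also remain open.

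## Appendix A: Proof of Lemma 1

Consider the random walk on the physical grid that chooses lines in proportion to susceptance. Start it at microgrid $i$, whose total line susceptance is $d_i\le\Delta$. Let $\tau\ge1$ be the first positive time at which it is at a terminal. For $j\ne i$, Kron reduction gives
$$b_{ij}=d_i\Pr(\text{the walk is at }j\text{ at time }\tau).$$
This follows by expanding the inverse of the passive block as a Neumann series. Hence $\sum_jb_{ij}\le\Delta$.

From a non-slack bus, each incident line is chosen with probability at least $1/\Delta$. By (A2), $\Pr(\tau>1+kh)\le(1-\Delta^{-h})^k$ for $k\ge1$. So $\sum_jb_{ij}\,\mathrm{dist}(i,j)^2\le\Delta\,\mathbb E\tau^2=O(1)$. This proves (a).

For (b), the inequality $L_{\mathcal H}\preceq L$ is clear. Assign each bus $p$ to a nearest terminal $\pi(p)$. If a line $pq$ has $\pi(p)\ne\pi(q)$, these two terminals are joined by a walk whose interior has at most $2h$ buses, all passive. Thus $b_{\pi(p)\pi(q)}\ge\Delta^{-2h}=\beta$, and they form a strong link.

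At most $(h+1)\Delta^h$ buses are assigned to any microgrid. The lines between the buses assigned to two different terminals therefore have total susceptance at most $(h+1)\Delta^{h+1}$.

By the Dirichlet principle, $x^\top Lx$ is the least energy of an extension of $x$ to all buses. The extension $p\mapsto x_{\pi(p)}$ gives
$$x^\top Lx\le(h+1)\Delta^{h+1}\beta^{-1}\,x^\top L_{\mathcal H}x.\qquad∎$$

## Appendix B: Proof of Lemma 2

Use generating functions, such as $y(z)=\sum_ty(t)z^t$. Equation (4) gives $f(z)=V(z)y(z)$, where $V(z)$ is diagonal with entries
$$V_i(z)=\frac{2\lambda\chi_i\hat b_iz}{1+\lambda\chi_iz}.$$
Together with $y=Sp+\nu$, this gives the identity of formal power series
$$(L-V(z))\,y(z)=\frac{D_w^{-1}x}{1-z}+L\nu(z).\tag{11}$$

Put $\omega=(1+\lambda z)/(1-\lambda z)$. Let $w(z)$ equal $\omega$ on $K$ and $1$ on the other terminals, so that $w(1)=w$. On $K$ we have $V_i(z)=\hat b_i(1-\omega^{-1})$, and off $K$ we have $V_i(z)=\hat b_i(1-\omega)$. Thus $V(z)$ is exactly the matrix in (5) for $w(z)$.

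Let $|z|\le1+1/W$. Then $|\lambda z|\le1-1/W$, and so
$$\mathrm{Re}\,\omega^{\pm1}\ge\frac{1-|\lambda z|}{1+|\lambda z|}\ge\frac1{2W},\qquad|\omega|^{\pm1}\le2W.$$
The matrix $J=\omega^{-1}L_{w(z)}$ is a Laplacian whose weights are $b_{ij}$ times one of $\omega,1,\omega^{-1}$. For complex vectors $u$ it follows that
$$\mathrm{Re}(u^*Ju)\ge\frac{u^*Lu}{2W}\ge\frac{\|u\|^2}{2W\|S\|}.$$
Hence $J$ is invertible and $\|J^{-1}\|\le2W\|S\|$. By (5),
$$G(z):=(L-V(z))^{-1}=\omega^{-1}D_{w(z)}J^{-1}D_{w(z)}$$
is analytic on a neighborhood of this disc, and $\|G(z)\|\le4W^2\|S\|$ on the disc.

Cauchy's estimate bounds its Taylor coefficients by $\|G_\tau\|\le4W^2\|S\|(1+1/W)^{-\tau}$. By (11),
$$y(t)=\sum_{\tau=0}^tG_\tau\big(D_w^{-1}x+L\nu(t-\tau)\big).$$
Also $\sum_{\tau\ge0}G_\tau=G(1)=D_w\tilde SD_w$. Summing the geometric series gives the first bound. The second follows from $p(t)=L(y(t)-\nu(t))$. ∎

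## Appendix C: Proof of Lemma 3

A microgrid has at most $\Delta/\beta$ strong links. Each directed link therefore meets fewer than $4\Delta/\beta<W$ others, and greedy coloring splits the directed links into at most $W$ matchings.

Split each matching into $W$ classes so as to minimize the total susceptance joining different links of the same class, as in [15]. The ends of one link have total susceptance at most $2\Delta$. At most $2\Delta/W$ of it goes to other links of its own class, since otherwise moving the link to another class would reduce the total.

Fix a class and a link $k=(a,a')$ in it. In the virtual grid, $\tilde b_{aa'}\ge\beta W^2=1/\alpha$. The total susceptance leaving $\{a,a'\}$ is at most
$$W\cdot2\Delta+W^2\cdot\frac{2\Delta}{W}=4\Delta W\le\frac1{2\alpha}.$$
Each of $g_a$ and $g_{a'}$ sends one unit of net flow out of $\{a,a'\}$. By Cauchy–Schwarz, $|g_a|_k^2\ge2\alpha$ and $|g_{a'}|_k^2\ge2\alpha$.

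The energy of $g_a-g_{a'}$ is the effective reactance between $a$ and $a'$, which is at most $\alpha$. The form $|\cdot|_k^2$ counts each link at most twice, so $|g_a-g_{a'}|_k^2\le2\alpha$. Therefore
$$2\langle g_a,g_{a'}\rangle_k=|g_a|_k^2+|g_{a'}|_k^2-|g_a-g_{a'}|_k^2\ge2\alpha.\qquad∎$$

## Appendix D: Proof of Lemma 4

Fix a class. For links $l,m$ in it, put
$$E_{lm}=|g_{a_l}|_m^2+|g_{a_l'}|_m^2.$$
We need two bounds.

First, the links of the class are disjoint, so $\sum_m|g_i|_m^2\le2\tilde s_{ii}$. Hence
$$\sum_mE_{lm}\le4R\quad\text{for every }l.\tag{12}$$

Second, by symmetry of $\tilde S$, the difference $g_i(p)-g_i(q)$ is the angle at $i$ when one unit flows from $p$ to $q$. By the maximum principle, its magnitude is at most the effective reactance between $p$ and $q$, and hence at most $\mathrm{dist}(p,q)$. Lemma 1(a) now gives
$$E_{lm}\le\bar E:=4W^2C_0.\tag{13}$$

Let $\mathcal U$ be the set of links not yet assigned to a group, and define
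$$\mathcal U'=\Big\{m\in\mathcal U:\ \sum_{l\in\mathcal U}E_{lm}\le8R\Big\}.$$
By (12), $|\mathcal U'|\ge|\mathcal U|/2$.

Activate each $m\in\mathcal U'$ independently with probability $\rho$, and give it an independent fair sign $\xi_m$. Put $\phi=\xi_m$ at both ends of each active $m$, and $\phi=0$ elsewhere. With $t_{kml}=\langle g_{a_k'},g_{a_l}\rangle_m$, equation (8) and Cauchy–Schwarz give
$$(A_\phi)_{a_k'a_l}=\sum_{m\text{ active}}\xi_mt_{kml},\qquad t_{kml}^2\le E_{km}E_{lm}.$$

Set $t_k=\xi_kt_{kkk}$, so that $|t_k|\ge\alpha$ by Lemma 3. Let $Z_k$ be the left side of (9), with the sum taken over all active $l\ne k$. Averaging first over signs and then over activations,
$$\mathbb E[Z_k\mid k\text{ active}]=\sum_{\substack{m,l\in\mathcal U'\\(m,l)\ne(k,k)}}\rho^{|\{m,l\}\setminus\{k\}|}\,t_{kml}^2.$$
We bound four kinds of terms using (12), (13) and the definition of $\mathcal U'$.

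- Terms with $m=k$ sum to at most $\rho E_{kk}\sum_lE_{lk}\le8\bar E\rho R$.
- Terms with $l=k$ sum to at most $\rho\sum_mE_{km}^2\le4\bar E\rho R$.
- Terms with $l=m\ne k$ sum to at most $\rho\sum_mE_{km}E_{mm}\le4\bar E\rho R$.
- Terms with $k,m,l$ distinct sum to at most $\rho^2\sum_mE_{km}\sum_lE_{lm}\le32\rho^2R^2$.

Take $\rho=c_0/R$, with $c_0$ small enough that $\rho\le1$ and $16\bar Ec_0+32c_0^2\le\alpha^2/800$. By Markov's inequality, an active link has $Z_k\le\alpha^2/400$ with probability at least $1/2$.

The expected number of active links with this property is at least $\rho|\mathcal U|/4$. Choose an outcome with at least that many, and let them form the next group, with the chosen $\phi$. Restricting the sum in $Z_k$ to this group only decreases it, so (9) holds.

Each step multiplies $|\mathcal U|$ by at most $1-\rho/4$. After $O(R\log N)$ steps no link remains. ∎

## Appendix E: Proof of Theorem 1

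Run each filter (4) for $t$ rounds. In a pass, $\|x\|\le\varepsilon\sqrt N$, $\bar\nu\le2\sigma\sqrt N$, and $\tilde L\phi$ has bounded entries. Applying Lemma 2 twice shows that the computed output differs from $A_\phi x$ by at most
$$O(N^{4.5})\big((1+1/W)^{-t}\varepsilon+\sigma\big).$$
It also shows that all injections deviate from $P^0$ by at most $O(N^{4.5})(\varepsilon+\sigma)$.

Take $\varepsilon$ to be a small constant times $M^{-6}$. Then take $t=O(\log M)$ and $C$ large enough. The deviations are at most $1/M$, and the computational error is below $\alpha\varepsilon/2$ for every admissible noise.

Fix the messages. In either pass, the transmitted signs are independent and fair. By (9),
$$\mathbb E\big((A_\phi x)_{a_k'}-t_kx_{a_k}\big)^2\le\alpha^2\varepsilon^2/400.$$
By Chebyshev's inequality, this difference has magnitude at least $\alpha\varepsilon/2$ with probability at most $1/100$. Otherwise the receiver's output has the sign of $t_kx_{a_k}$.

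The product of the two signs therefore equals $m_k$ outside an event of probability at most $1/50$. These events are determined by the fresh coins, so they are independent across code positions.

By the Gilbert–Varshamov bound [16], for every length $\ell\ge6B$ there is a binary code with $2^B$ words and minimum distance at least $\ell/4$. Decoding fails only if at least $\ell/8$ positions are wrong. By Hoeffding's inequality this has probability $e^{-\Omega(\ell)}$. There are $O(N)$ links, so $\ell=O(B+\log M)$ makes the total failure probability at most $M^{-c}$.

Finally, there are $O(1)$ classes, $O(R\log N)$ groups per class, $\ell$ positions per group, and four filter runs of $O(\log M)$ rounds per position. ∎

## Appendix F: Proof of Theorem 3

First suppose that (10) is evaluated exactly. Put $v^*=\theta^*-\gamma$. By (1), the corresponding value of $z$ is $z^*=P^*-\Delta v^*$. By (2), $[z^*]=P^*$, so $v^*$ is a fixed point.

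Let $Q=I-L/\Delta$. It is entrywise nonnegative, and adding the column $Q_{i0}=b_{i0}/\Delta$ makes each row sum to one. On strong links, $Q_{ij}\ge\beta/\Delta$. Put $e^{(t)}=v^{(t)}-v^*$, so that $z^{(t)}-z^*=-\Delta Qe^{(t)}$.

The scalar map $z\mapsto[z]-z$ is $1$-Lipschitz. At a $\mu$-free microgrid it vanishes within distance $\mu$ of $z_i^*=P_i^*$. Hence
$$|e_i^{(t+1)}|\le(Q|e^{(t)}|)_i\quad\text{for all }i,$$
$$|e_i^{(t+1)}|\le\big((Q|e^{(t)}|)_i-\mu/\Delta\big)_+\quad\text{for $\mu$-free }i.$$

Let $\mathcal E=\|e^{(t)}\|_\infty$ and $\delta=\min(\mathcal E,\mu/\Delta)$. All later errors are at most $\mathcal E$. From step $t+1$ on, the error is at most $\mathcal E-\delta$ at the $\mu$-free microgrids and at the slack bus.

By induction on $j$, from step $t+j+1$ on, the error is at most $\mathcal E-(\beta/\Delta)^j\delta$ within $j$ strong links of those terminals. So every $r+1$ steps reduce $\mathcal E$ by at least $(\beta/\Delta)^r\min(\mathcal E,\mu/\Delta)$.

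Initially $\mathcal E\le\Xi$. By (A3) we may assume $\Xi\le4M^3$. Thus $O(\Xi/\mu+\log M)$ steps give $\mathcal E\le M^{-4}/\Delta$. Then $\|[z^{(t)}]-P^*\|_\infty\le M^{-4}$.

The number of steps and the iterates are bounded by $M^{O(1)}$. The iteration is nonexpansive in the maximum norm for any two starting points, so evaluation errors at most add up. Proposition 1 with a large enough $c$ keeps the final injection error below $M^{-3}$ and the total failure probability below $1/M$. The angle error is then at most $1/M$. ∎

## Appendix G: Proof of Theorem 4

Since $R\le N$, we may assume $T\le N$. Choose the $\gamma_i$ independently and uniformly from a set of $m\ge M/(10\Delta)$ points spaced $5/M$ apart in $[-1/(4\Delta),1/(4\Delta)]$. Then $\theta^*=\gamma$.

*Rounding.* Put $\delta=\sigma/(2N^3T)$. Consider a second system that uses the same rules but rounds every injection to $\delta\mathbb Z$ before applying it. As long as the readings of the two systems agree, their angles differ by at most $N^2\delta/2$. Each new pair of readings can then be coupled to disagree with probability at most $N^2\delta/(4\sigma)$.

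There are $NT$ readings, so all of them agree with probability at least $7/8$. The rounded system therefore has $\|\theta(T)-\gamma\|_\infty\le2/M$ with probability greater than $1/2$. Fix a value of the common randomness for which this still holds, and work in the rounded system from now on.

*Reconstruction.* Take a longest path $0=v_0,v_1,\dots,v_d$ from the slack bus. Line reactances are at most $1$, so $d\ge R$. Delete the lines of this path, and let $\mathcal B_j$ be the component containing $v_j$. Let $\Omega_j$ consist of all targets, private coins and reading errors in $\mathcal B_j$. These collections are independent.

Let $F_j(t)$ be the total injection in $\mathcal B_j\cup\dots\cup\mathcal B_d$. If $X_j$ is the reactance of line $v_{j-1}v_j$, then
$$\theta_{v_j}(t)=\theta_{v_{j-1}}(t)+X_jF_j(t).$$
Put $Z=(F_1(1),\dots,F_1(T))$. We claim that $(Z,\Omega_1,\dots,\Omega_{j-1})$ determines the entire trajectories of $\theta_{v_j}$ and $F_j$.

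This holds for $j=1$, because $\theta_{v_0}=0$. Suppose it holds for $j$, and reveal $\Omega_j$. We can then simulate $\mathcal B_j$ round by round. Its injections depend only on $\Omega_j$ and its earlier readings. Its angles are determined by those injections and the known $\theta_{v_j}(t)$. Subtracting its total injection from $F_j$ gives $F_{j+1}$, and hence $\theta_{v_{j+1}}$. This proves the claim.

*Counting information.* Measure entropy in bits. The chain rule, independence and data processing [17] give
$$H(Z)\ge\sum_{j=1}^dI(Z;\Omega_j\mid\Omega_1,\dots,\Omega_{j-1})=\sum_{j=1}^dI(Z,\Omega_1,\dots,\Omega_{j-1};\Omega_j)\ge\sum_{j=1}^dI\big(\theta_{v_j}(T);\gamma_{v_j}\big).$$
Rounding $\theta_{v_j}(T)$ to the nearest admissible target recovers $\gamma_{v_j}$ with probability at least $1/2$. By Fano's inequality, each term on the right is at least
$$\tfrac12\log_2m-1\ge\tfrac12\log_2\frac{M}{40\Delta}\ge\tfrac14\log_2M.$$

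On the other hand, $F_1(t)$ takes at most $4N/\delta=8N^4TM^C\le M^{C+6}$ values. Hence $H(Z)\le T(C+6)\log_2M$. Therefore $T\ge d/(4C+24)\ge R/(4C+24)$. ∎
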